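# NONPARAMETRIC ESTIMATION OF A PERIOD WHEN THERE IS LITTLE OR NO NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A periodic function of unknown shape, lying in a Sobolev ball of integer order $r\ge2$, is observed at $n$ independent Uniform times over a span of order $n$. The errors are Normal with known standard deviation $\sigma\in[0,1]$. Under standard identifiability conditions we find the minimax rate for estimating the frequency, or reciprocal period, at every noise level. The usual semiparametric bound, according to which ignorance of the shape costs nothing, is attainable if and only if $\sigma n^r\to\infty$. Without noise the optimal rate is $n^{-(r+2)}(\log n)^{-(r-1)}$. There are three regimes, and within each we obtain the exact local asymptotic minimax constant. As the noise decreases, the $L^2$ norm of the derivative in the usual bound is replaced first by the $L^{4/3}$ norm and then by the $L^{2/3}$ quasi-norm.

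**KEY WORDS AND PHRASES.** divided difference, frequency estimation, minimax constant, noise-free data, random design, semiparametric estimation, variable star.

**SHORT TITLE.** Estimating a period with little noise

## 1. INTRODUCTION

The period of a variable star is commonly found by folding its brightness measurements at trial periods and looking for the fold that gives a smooth curve. Hall, Reimann and Rice (2000) showed that, with $n$ irregularly timed measurements and a fixed noise level $\sigma$, this can be done with an error of order $\sigma n^{-3/2}$. Their asymptotic variance is also the best available to an observer who knows the light curve apart from its period and phase.

That variance is zero when $\sigma=0$. Yet finitely many exact values of an unknown curve cannot determine its period, because a smooth curve can be passed through the folded data at almost any trial period. Ignorance of the shape must therefore begin to cost something as photometry becomes more precise. At what noise level does this happen, and what accuracy is possible below it?

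We answer both questions for independent Uniform observation times, Normal errors of known variance, and shapes in a Sobolev ball of integer order $r\ge2$, under the identifiability conditions in Section 2. The usual bound is attainable exactly when $\sigma n^r\to\infty$. Below that level the error decreases only like $\sigma^{1/2}$, up to a logarithm, until it reaches a floor of order $n^{-(r+2)}(\log n)^{-(r-1)}$. With two derivatives the floor is $1/(n^4\log n)$. Within each of the three regimes we find the exact constant and an estimator that comes arbitrarily close to it.

When the noise is small, almost all the information comes from rare coincidences. These are groups of $r+1$ observations, typically made far apart in time, whose phases are so close that any smooth curve is very nearly a polynomial across them. The logarithm counts the scales on which such a group can be arranged. Without noise, a stochastically bounded number of groups decides the answer.

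Efficient estimation of a period with unknown shape goes back to Golubev (1988). Later contributions include Gassiat and Lévy-Leduc (2006), the second-order theory of Castillo (2007), and the Bernstein–von Mises theorem of Serra (2026). Hall and Li (2006) and Lévy-Leduc, Moulines and Roueff (2008) treated periodogram methods for irregular times. These papers hold the noise level fixed. Recovery of a function, rather than a period, from exact or nearly exact values is discussed by DeVore *et al.* (2025) and Krieg and Ullrich (2026).

Several of our tools are borrowed. For $r=2$ our contrasts are the pseudo-residuals of Gasser, Sroka and Jennen-Steinmetz (1986). Differencing was used in partially linear models by Yatchew (1997) and Wang, Brown and Cai (2011). The value of unusually close pairs in a random design is known from variance estimation (Robins *et al.*, 2008; Shen *et al.*, 2020). Matching a linear estimator with a Gaussian prior is the method of Pinsker (1980), and one-step correction on a split sample is standard (Bickel *et al.*, 1993).

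## 2. MODELS AND METHODOLOGY

We work with the frequency $\omega=1/\theta$, where $\theta$ is the period, and observe
$$Y_i=f(\omega X_i)+\sigma\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$
The times $X_i$ are independent and Uniform on $[0,T]$, where $T/n\to\mu\in(0,\infty)$. This is the design for which Hall, Reimann and Rice give their lower bound. The $\epsilon_i$ are independent $N(0,1)$ variables, independent of the times, and $\sigma=\sigma_n\in[0,1]$ is known.

Write $\|h\|_p=(\int_0^1|h|^p)^{1/p}$, and let $c_k(f)$ be the $k$th Fourier coefficient of $f$. Fix an integer $r\ge2$ and constants $L,c_*>0$. Let $\mathcal F$ be the class of functions of period one for which $f^{(r-1)}$ is absolutely continuous and
$$\|f^{(r)}\|_2\le L,\qquad |c_0(f)|\le L,\qquad |c_1(f)|\ge c_* .$$
Assume that $\omega\in\Omega=[\omega_-,\omega_+]$, where $0<\omega_-<\omega_+<2\omega_-$. The conditions on $c_1(f)$ and $\Omega$ prevent confusion between the period and its multiples.

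Fix $\omega_0$ in the interior of $\Omega$, and $f_0$ satisfying the three inequalities strictly. Put $L_0^2=L^2-\|f_0^{(r)}\|_2^2$, the roughness that the class allows beyond that of $f_0$. The local minimax risk is
$$R_n(\eta)=\inf_{\hat\omega}\ \sup_{\mathcal N(\eta)}\ T^2E(\hat\omega-\omega)^2, \tag{2.2}$$
where $\mathcal N(\eta)$ consists of the pairs in $\Omega\times\mathcal F$ with $|\omega-\omega_0|\le\eta$ and $\|f-f_0\|_\infty\le\eta$. The global minimax risk is $R_n(\infty)$. We distinguish three cases:

- **(I)** $\sigma n^r\to\infty$;
- **(II)** $\sigma n^r\to0$ and $\sigma n^{r+1}(\log n)^{r-1}\to\infty$;
- **(III)** $\sigma n^{r+1}(\log n)^{r-1}\to0$, which includes $\sigma=0$.

Put $p=4/3$ in case (II) and $p=2/3$ in case (III).

Our estimator is built from divided differences. For distinct points $\phi_0,\dots,\phi_r$ define
$$\Pi_i=\prod_{k\ne i}(\phi_i-\phi_k),\qquad w=\frac1{r!}\Big(\sum_i\Pi_i^{-2}\Big)^{-1/2},\qquad a_i=\frac{r!\,w}{\Pi_i}. \tag{2.3}$$
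Then $a$ is a unit vector that annihilates polynomials of degree less than $r$. Moreover,
$$\sum_i a_ih(\phi_i)=w\int h^{(r)}B, \tag{2.4}$$
where the B-spline $B$ is a probability density on the interval spanned by the points (de Boor, 1978). Thus $w$ measures how much an unknown curve can disturb the contrast.

Choose a tuning constant $0<\delta<1/(2r)$, and let $J=40(r+2)^2$, a number we have not tried to minimise. Draw disjoint random subsamples, numbered $0,\dots,J$, with independent Poisson sizes. The last has mean size $(1-2\delta)n$ and the others have mean size $\delta n/J$. In the exponentially unlikely event that the sizes total more than $n$, report any point of $\Omega$.

*Pilot estimates.* From subsample 0 compute $F_n(\nu)=(\delta n/J)^{-1}\sum Y_i\exp(-2\pi{\rm i}\nu X_i)$. Let $\tilde\omega$ maximise $|F_n|$ over $\Omega$. With $k_n=n^{1/(10r+20)}$, put
$$\tilde f(x)=\sum_{|k|\le k_n}F_n(k\tilde\omega)\exp(2\pi{\rm i}kx),\qquad \psi=\tilde f'.$$
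In cases (II) and (III), also put
$$\tilde L^2=\big(L^2-\|\tilde f^{(r)}\|_2^2\big)_++\delta,\qquad v=\tilde L^2\,\frac{(|\psi|+\delta)^p}{\int_0^1(|\psi|+\delta)^p}. \tag{2.5}$$

*Corrections.* Starting from $\tilde\omega$, make one correction with each remaining subsample in turn. Let $\omega'$ be the current value, $m$ the mean size of the subsample, and $K=\lfloor\omega'T\rfloor$. Discard times beyond $K/\omega'$, and record the phases and rescaled cycle numbers
$$\phi_i=\omega'X_i \bmod 1,\qquad u_i=\big(\lfloor\omega'X_i\rfloor+\tfrac12\big)/K. \tag{2.6}$$
Divide the phase circle into $M=\lceil m/\kappa\rceil$ equal bins with a Uniformly distributed origin. Here $\kappa=1/\delta$ in case (I), and $\kappa=\delta$ otherwise.

For a bin $G$ with left endpoint $x_G$, let $Q_G$ be the matrix that forms residuals after least-squares fitting of a polynomial of degree $r-1$ in the phase. Using the observations in $G$, define the vectors
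$$b_G=\psi(x_G)Q_Gu,\qquad Z_G=Q_G\{Y-\tilde f(\phi)\}.$$
In case (I), use the bins containing between $r+1$ and $\log n$ points, with weights $\lambda_G=1$. In cases (II) and (III), use the bins containing exactly $r+1$ points, which we call *groups*. For a group, (2.3) defines $a$ and $w=w_G$. We then have $Q_G=aa^{\mathsf T}$, and we take
$$\lambda_G=\{\sigma^2+w_G^2v(x_G)\}^{-1}. \tag{2.7}$$
In all cases, drop bins with $|b_G|<1/\log n$. Replace $\omega'$ by
$$\omega'+\frac{\sum\lambda_G\,b_G\cdot Z_G}{TS},\qquad S=\sum\lambda_G|b_G|^2, \tag{2.8}$$
with $0/0=0$, and project the result onto $\{\nu\in\Omega:T|\nu-\tilde\omega|\le n^{-1/6}\}$. The final value is our estimator $\hat\omega_\delta$.

To describe its accuracy, let $\ell_n=\log\{1/(\sigma n^r)\}$ in case (II) and $\ell_n=\log n$ in case (III). Put
$$\gamma_r=\frac{2^{r-1/2}}{(r-1)!},\qquad D_n=\gamma_r\,n^{r+1}\ell_n^{\,r-1}.$$
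We show in Section 4 that, as $n\to\infty$ and then $\eta\to0$, the risk $R_n(\eta)$ is asymptotic to
$$V_n=\begin{cases}\dfrac{12\,\sigma^2}{n\,\|f_0'\|_2^2}&\text{in case (I)},\\[3mm] \dfrac{24\,\sigma L_0}{\pi D_n\|f_0'\|_{4/3}^2}&\text{in case (II)},\\[3mm] \dfrac{36\,L_0^2}{\pi D_n^2\|f_0'\|_{2/3}^2}&\text{in case (III)}.\end{cases} \tag{2.9}$$
The corresponding quantity on the scale of the period is $\theta^4V_n/T^2$. In case (I) this is the variance given by formula (2.6) of Hall, Reimann and Rice. In the other two cases the radius of the smoothness class enters at first order.

The three rates can be written as one. Define $H(x)=x\{\log(e/x)\}^{r-1}$ for $0<x\le1$ and $H(x)=1$ for $x>1$. At all noise levels, including the boundaries between cases, the minimax risk has the order of
$$\bar V_n(\sigma)=\frac{\sigma_*^2}{nH(\sigma_*n^r)},\qquad \sigma_*=\max\{\sigma,\ n^{-r-1}(\log n)^{1-r}\}. \tag{2.10}$$
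The denominator is an effective sample size. It has the order of the expected number of groups with $w_G\le\sigma_*$.

## 3. EXAMPLES

Take $r=2$, $T=n$ and $f_0(x)=\sin2\pi x$. Table 1 evaluates (2.9). Its entries are asymptotic values, not simulation results. In cases (II) and (III) some neglected terms are smaller only by a logarithmic factor, so the constants may be approached slowly.

Table 1: Local minimax root mean squared error of the frequency, near a sinusoid.

| Noise level | Root mean squared error |
|---|---|
| $\sigma\gg n^{-2}$ | $0.78\,\sigma\,n^{-3/2}$ |
| $(n^3\log n)^{-1}\ll\sigma\ll n^{-2}$ | $0.39\,(\sigma L_0/\ell_n)^{1/2}\,n^{-5/2}$ |
| $\sigma\ll(n^3\log n)^{-1}$ | $0.32\,L_0\,(n^4\log n)^{-1}$ |

The change of norm affects which stars are easiest to time. Consider an eclipse of fixed depth and profile that occupies a fraction $d$ of the cycle, and hold $L_0$ fixed. Then $\|f_0'\|_p^2$ is proportional to $d^{2/p-2}$. Hence $V_n$ is proportional to $d$, $d^{1/2}$ and $d^{-1}$ in the three cases. A narrow eclipse helps when there is appreciable noise. It is a hindrance when there is none, because few coincidences of phase fall inside it.

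## 4. ASYMPTOTIC PROPERTIES OF $\hat\omega$

The assumptions of Section 2 are in force throughout. We begin with the lower bound.

**Theorem 1.** *In each of cases (I)–(III), $\liminf R_n(\eta)/V_n\ge1$ for every $\eta>0$. If instead $\sigma\asymp n^{-r}$, and $V_n$ is given by the first line of (2.9), then $\liminf R_n(\eta)/V_n\ge1+c$ for some $c>0$ not depending on $\eta$.*

Two lemmas serve for both the lower and the upper bound. The letters $c$ and $C$ denote positive constants, and $\mathbf 1_i$ is the $i$th coordinate vector.

**Lemma 1.** *Let $w$ and $a$ be computed from $r+1$ independent Uniform points on $[0,1]$. As $x\to0$,*
$$P(w\le x)\sim(r+1)!\,\gamma_rH(x).$$
*Conditional on $w\le x$, the distance from $a$ to $\{(\mathbf 1_i-\mathbf 1_k)/\sqrt2:i\ne k\}$ tends to zero in probability.*

*Proof.* Put $\Pi=|\Pi_0|$. Given $\phi_0$, the distances $|\phi_k-\phi_0|$ are independent, with a density that is at most 2 and equals 2 near zero. For every fixed $\rho\in(0,1]$,
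$${\rm vol}\{d\in(0,\rho)^r:d_1\cdots d_r\le x\}\sim H(x)/(r-1)!. \tag{4.1}$$
Hence $P(\Pi\le x)\sim2^rH(x)/(r-1)!$.

The part of the set in (4.1) on which two coordinates have a ratio in a fixed compact subset of $(0,\infty)$ has volume $O[x\{\log(e/x)\}^{r-2}]$. Indeed, on that part the product of the two coordinates has a bounded density. So, given $\Pi\le x$, the ordered distances $d_1<\dots<d_r$ satisfy $d_k/d_{k+1}\to0$ in probability.

Label the points in this order. Then $\Pi_1\sim-\Pi_0$, while $|\Pi_k|\sim d_k^kd_{k+1}\cdots d_r\gg\Pi$ for $k\ge2$. Thus $a$ approaches the stated set, $a_0^2\to\frac12$, and $w\sim\Pi/(\sqrt2\,r!)$, all in conditional probability.

Since $\sum a_i^2=1$, symmetry gives $P(w\le x)=(r+1)E(a_0^2;w\le x)$. For large fixed $A$, the event $\Pi\le Ax$ contributes $\frac12P(\Pi\le\sqrt2\,r!\,x)+o\{H(x)\}$ to this expectation. Its complement contributes at most
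$$E\{(r!\,x/\Pi)^2;\ \Pi>Ax\}\le CH(x)/A.$$
Letting $A\to\infty$ proves the first claim. For the second, repeat the calculation on the event that $a$ is at least a fixed distance from the stated set. ∎

In cases (II) and (III), define
$$\alpha=\begin{cases}\sigma&\text{(II)},\\1/D_n&\text{(III)},\end{cases}\qquad N=D_n\alpha,\qquad s=\sigma/\alpha .$$
Thus $s=1$ and $N\to\infty$ in case (II), while $s\to0$ and $N=1$ in case (III). In both cases $V_n$ is a constant multiple of $\alpha^2/N$.

Consider a Poisson sample of Uniform phases with mean size $m\sim n$. Let the phases carry independent marks $u_i$, Uniform on $\{(k+\frac12)/K:0\le k<K\}$, where $K\to\infty$. Use $M$ equal bins, where $m/M\to\kappa\in(0,\infty)$. For a group put $y=w_G/\alpha$ and $U=a\cdot u$, and define
$$\mu_n(dy,dU)=(M/N)\,P(\text{a given bin is a group},\ y\in dy,\ U\in dU).$$

Rescaling a bin to unit length multiplies $w_G$ by $M^r$. Also $M^r\alpha\to0$ and $\log\{1/(M^r\alpha)\}\sim\ell_n$. By Lemma 1, the first marginal of $\mu_n$ therefore satisfies $\mu_n(0,y]\to e^{-\kappa}y$, and $\mu_n(0,y]\asymp H(M^r\alpha y)/H(M^r\alpha)$ uniformly in $y$. In particular,
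$$\mu_n(0,y]\le Cy\quad(y\ge1),\qquad \mu_n(0,y]\ge cy^{1/2}\quad\{1\le y\le(M^r\alpha)^{-1}\}. \tag{4.2}$$
Using the second part of Lemma 1, we obtain weak convergence of finite measures:
$$(1+y^2)^{-1}\mu_n(dy,dU)\to e^{-\kappa}(1+y^2)^{-1}dy\,P(U_*\in dU). \tag{4.3}$$
Here $\sqrt2\,U_*$ is the difference of two independent Uniform variables on $[0,1]$. Hence $EU_*^2=1/12$ and $E|U_*|=1/(3\sqrt2)$.

**Lemma 2.** *In this setting, compute $S$ from functions $\psi_n$ and $v_n$ that converge uniformly to continuous periodic limits $\psi\not\equiv0$ and $v>0$. Put $\tilde S=\alpha^2S/N$ and $\Gamma=\int_0^1|\psi|^{3p/2}v^{-1/2}$. Then $\tilde S$ converges in distribution to $S_\infty$, where*
$$S_\infty=\frac{e^{-\kappa}\pi\Gamma}{24}\ \text{ in case (II)},\qquad Ee^{-\tau S_\infty}=\exp\Big(-\frac{e^{-\kappa}\Gamma\sqrt{\pi\tau}}{3\sqrt2}\Big)\ \text{ in case (III)}.$$
*Moreover, $E(\tilde S+n^{-A})^{-k}$ is bounded for all fixed $A,k>0$. These statements hold for any sequence of bin origins, with or without the threshold on $|b_G|$, and with or without one bin omitted.*

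*Proof.* The bins contribute independently to $\tilde S$. A group at $x$ contributes $j/N$, where
$$j=\frac{\psi_n(x)^2U^2}{s^2+y^2v_n(x)}.$$
In both cases $N(1-e^{-\tau j/N})\le C/(1+y^2)$. It follows that
$$-\log Ee^{-\tau\tilde S}=M^{-1}\sum_G\int N(1-e^{-\tau j/N})\,d\mu_n+o(1).$$
The integrand converges, uniformly in $x$ and locally uniformly in $y>0$ and $U$, whether or not the threshold is applied. Its limit is $\tau\psi^2U^2/(1+y^2v)$ in case (II), and $1-\exp\{-\tau\psi^2U^2/(y^2v)\}$ in case (III). Now use (4.3) and the identities
$$\int_0^\infty\frac{dy}{1+y^2v}=\frac{\pi}{2\sqrt v},\qquad \int_0^\infty(1-e^{-c/y^2})\,dy=\sqrt{\pi c}.$$

For the moments, note that $|\psi_n(x_G)|\ge c$ in a fixed proportion of bins. Given the phases, $U$ is bounded and centred with variance near $1/12$, so $|U|\ge c$ with probability at least $c$. If $y\ge1$, a group with these two properties and $w_G\le\alpha y$ contributes at least $c/(Ny^2)$. Chernoff's inequality and (4.2) give
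$$P(\tilde S<cy^{-3/2})\le\exp\{-cN\mu_n(0,y]\}\le\exp(-c'y^{1/2})$$
for $1\le y\le(M^r\alpha)^{-1}$. At the upper end of this range the middle term is at most $e^{-cn}$. The moment bound follows. ∎

Integrating the Laplace transform gives $E(1/S_\infty)=36e^{2\kappa}/(\pi\Gamma^2)$ in case (III). Thus in both cases
$$\alpha^2N^{-1}E(1/S_\infty)=V_n\quad\text{on setting }\kappa=0\text{ and }\Gamma=\|f_0'\|_p^{3p/2}/L_0. \tag{4.4}$$
This value of $\Gamma$ corresponds to $\psi=f_0'$, $v\propto|f_0'|^p$ and $\int v=L_0^2$.

*Proof of Theorem 1.* Let $K=\lceil\omega_0T\rceil$. We may replace the times by a homogeneous Poisson sample on $[0,K/\omega_0]$ with mean size $m=n+n^{2/3}$. With probability tending to one this contains a sample of the original kind, and we shall use a bounded loss. Define $\phi_i$ and $u_i$ by (2.6) with $\omega'=\omega_0$. The $u_i$ are then independent of the phases, and $X_i/T=u_i+O(n^{-1})$.

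*Step 1: the prior.* Fix $\Lambda\ge2$, $0<\kappa\le1$, and a smooth positive periodic function $v$ with $\int v<L_0^2$. Put $M=\lceil m/\kappa\rceil$. Let $\zeta$ be the centred stationary Gaussian process on the circle of length $M$ whose reproducing kernel Hilbert space has norm
$$\|h\|_{\mathcal H}^2=\frac\Lambda2\int\big\{h^2+(h^{(r)})^2+\Lambda^{-2}(h^{(r+1)})^2\big\}.$$
Its Fourier coefficient at angular frequency $\nu_k=2\pi k/M$ has variance $2/\{M\Lambda(1+\nu_k^{2r}+\Lambda^{-2}\nu_k^{2r+2})\}$. Its derivatives of order less than $r$ have bounded variance, and
$${\rm var}\,\zeta^{(r)}(z)\le\frac1{2\pi}\int\frac{2\,d\nu}{\Lambda(1+\nu^2/\Lambda^2)}=1.$$
Put $\xi(x)=M^{-r}v(x)^{1/2}\zeta(Mx)$. Independently, let $t$ be $N(0,AV_n)$, where $A$ is fixed. The prior is
$$\omega=\omega_0+t/T,\qquad f=(f_0+\xi)(\cdot-t/2).$$

In $L^2(0,1)$ we have $\xi^{(r)}=v^{1/2}\zeta^{(r)}(M\cdot)+O_p(M^{-1})$. The covariance operator of the first term has trace at most $\int v$ and norm $O(M^{-1})$. Its squared norm and its inner product with $f_0^{(r)}$ therefore both have variance $O(M^{-1})$. Hence
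$$\|f^{(r)}\|_2^2\le\|f_0^{(r)}\|_2^2+\textstyle\int v+o_p(1).$$
Also $\|\xi\|_\infty\le\|\xi\|_2+\|\xi'\|_2=o_p(1)$. So the prior probability of $\mathcal N(\eta)$ tends to one.

*Step 2: bounds by interpolation.* Given the times, let $\Sigma$ be the covariance matrix of the variables $\xi(\phi_i)+\sigma\epsilon_i$. It is almost surely nonsingular, because every Fourier coefficient of $\zeta$ has positive variance. Write $\|b\|_*^2=b^{\mathsf T}\Sigma^{-1}b$ and $z_i=M\phi_i$. Whenever $b_i=M^{-r}v(\phi_i)^{1/2}h(z_i)+e_i$ for all $i$, we have
$$\|b\|_*^2\le\|h\|_{\mathcal H}^2+|e|^2/\sigma^2. \tag{4.5}$$
If $\sigma=0$ we require $e=0$ and omit the last term. To see (4.5), use the reproducing property and the Cauchy–Schwarz inequality to bound $(x\cdot b)^2$ by the right-hand side times $x^{\mathsf T}\Sigma x$, for any vector $x$.

Let $\rho_1<\rho_2<\cdots$ be the distances from $z_i$ to the other points, taken as infinite when the points are exhausted. Put $d_k=\min(\rho_k,1)$ and
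$$W_i=d_1\cdots d_r\,d_{r+1}^{1/2}.$$
Let $\chi_0$ be smooth, take values in $[0,1]$, equal 1 on $[-\frac12,\frac12]$ and vanish outside $(-1,1)$. Consider
$$h(z)=\chi_0\Big(\frac{z-z_i}{d_{r+1}}\Big)\prod_k\frac{z-z_k}{z_i-z_k},$$
where the product is over those of the $r$ nearest neighbours that lie within distance 1. This function equals 1 at $z_i$ and vanishes at every other design point. For $k\le r+1$, its $k$th derivative is at most $Cd_{r+1}^{r-k}/(d_1\cdots d_r)$ in modulus. Hence $\|h\|_{\mathcal H}\le C/W_i$. Applying (4.5) with a multiple of $h$, or with $e=\mathbf 1_i$, gives
$$\|\mathbf 1_i\|_*\le\min(\sigma^{-1},\ CM^r/W_i). \tag{4.6}$$

Fix $0<\beta\le\Lambda^{-2}$ and use unit bins on the $z$ scale. Call a group *good* if its diameter is at most $\beta$ and no other point lies within distance 2 of its bin. Call a point *bad* if it belongs to no good group. For the rest of this proof, constants written $C$ do not depend on $\kappa$ or $\beta$.

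For a typical point, the $\rho_k$ form a Poisson process of rate at most $2\kappa$. If the point is bad, then one of the following occurs. Beside each event we bound the probability that it occurs together with $W_i\le x$, for small $x$, using (4.1) and its lower-dimensional versions.

- $\rho_r>\beta/2$. Then $d_1\cdots d_{r-1}\le(2/\beta)^{3/2}x$, which has probability $O[x\{\log(e/x)\}^{r-2}]$.
- $\rho_r\le\beta/2$ and $\rho_{r+1}\le3$. The probability is at most $C\kappa^{r+1}H(x)\int_0^3\min(\rho,1)^{-1/2}d\rho$.
- $\rho_r\le\beta/2$, $\rho_{r+1}>3$, and $z_i$ is within $\beta$ of a bin edge. The probability is at most $C\beta\kappa^rH(x)$.

Dropping the condition about the edge shows also that $P(W_i\le x)=O\{H(x)\}$.

In cases (II) and (III), put $y_i=W_i/(M^r\alpha)$, and note that $m\kappa^rH(M^r\alpha y)/N\to y/\gamma_r$. The expected number of points with $y_i\le y$ is thus $O(Ny)$, uniformly in $y\ge1$. For fixed $y$, the expected number of bad ones is at most $\{C(\kappa+\beta)y+o(1)\}N$. In case (III), the same counts show that $\max_i y_i^{-1}=O_p(1)$.

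By (4.6), $\alpha^2\|\mathbf 1_i\|_*^2\le C(s+y_i)^{-2}$. Since either $s=1$ or $N=1$, for any set of indices we have
$$\min\Big\{1,N^{-1}\sum(s+y_i)^{-2}\Big\}\le N^{-1}\sum\min(1,y_i^{-2}). \tag{4.7}$$
Integrating the expected counts against $2y^{-3}dy$ over $y\ge1$ now yields
$${\rm tr}\,\Sigma^{-1}=O_p(N/\alpha^2),\qquad \limsup E\min\Big(1,\frac{\alpha^2}N\sum_{i\text{ bad}}\|\mathbf 1_i\|_*^2\Big)\le C(\kappa+\beta). \tag{4.8}$$

*Step 3: linearisation.* Under the prior, $Y_i=(f_0+\xi)\{\phi_i+t(X_i/T-\frac12)\}+\sigma\epsilon_i$. Compare this with
$$Y_i^\circ=f_0(\phi_i)+tb_i+\xi(\phi_i)+\sigma\epsilon_i,\qquad b_i=f_0'(\phi_i)(u_i-\tfrac12).$$
Condition on $t$ and the times, and put $\Delta=Y-Y^\circ$. Since $f_0'$ is Hölder continuous with exponent $\frac12$ and ${\rm var}\,\xi'(x)=O(n^{-2})$, we have $E\Delta_i^2=O\{t^2(|t|+n^{-2})\}$.

It follows that $E\|\Delta\|_*^2\to0$ in probability. In case (I), or if $\sigma\asymp n^{-r}$, use $\|\Sigma^{-1}\|\le\sigma^{-2}$ and $t^2=O_p(\sigma^2/n)$. In the other cases use (4.8), $t^2=O_p(\alpha^2/N)$ and $n|t|=o_p(1)$.

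This implies that the conditional laws of $Y$ and $Y^\circ$ are close in total variation. Indeed, $(Y^\circ,\Delta)$ is jointly Normal. After standardising $Y^\circ$, the two means differ by at most $(E\|\Delta\|_*^2)^{1/2}$. By Bessel's inequality, the covariance matrices differ in Frobenius norm by at most $2(E\|\Delta\|_*^2)^{1/2}+E\|\Delta\|_*^2$. So the Kullback–Leibler divergence tends to zero in probability.

Given $Y^\circ$ and the times, $t$ is Normal with variance $V_n/(V_nI+A^{-1})$, where $I=\|b\|_*^2$. The posterior mean minimises the expected loss $\min\{(\hat t-t)^2/V_n,A'\}$. Letting $n\to\infty$ and then $A'\to\infty$, we obtain
$$\liminf R_n(\eta)/V_n\ge\liminf E(V_nI+A^{-1})^{-1}. \tag{4.9}$$

*Step 4: case (I) and its boundary.* Given the phases, the $b_i$ are independent and centred. Hence
$$EI\le\frac1{12}E\sum_if_0'(\phi_i)^2\|\mathbf 1_i\|_*^2\le\frac{m\|f_0'\|_2^2}{12\sigma^2}.$$
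Apply Jensen's inequality to (4.9) and let $A\to\infty$. This settles case (I).

Suppose next that $\sigma\asymp n^{-r}$. Whatever its phase, a point has $W_i=1$ with probability at least $e^{-2\kappa}$. For such a point, the best convex combination of the two representations used for (4.6) gives $\|\mathbf 1_i\|_*^2\le(\sigma^2+cM^{-2r})^{-1}$. This improves the bound on $EI$ by a fixed factor, which proves the last assertion of the theorem.

*Step 5: cases (II) and (III).* Put $k(z)=\exp\{-(\Lambda|z|-\Lambda^{-1})_+\}$. Let $\chi$ be $\chi_0$ times the $r$-fold integral of $k$ from 0. Then $\chi(z)=z^r/r!$ for $|z|\le\Lambda^{-2}$. The repeated integrals of $k$ are $O(\Lambda^{-1})$ on $[-1,1]$, and $\frac12\Lambda\int(k^2+\Lambda^{-2}k'^2)=1+\Lambda^{-1}$. Therefore
$$c_\Lambda\equiv\max(1,\|\chi\|_{\mathcal H})\to1\quad\text{as }\Lambda\to\infty.$$

Consider a good group, let $z_G$ be one of its points, and put $\bar b=f_0'(x_G)\,a\cdot u$. On the group take
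$$e=\sigma^2\lambda_G\bar b\,a,\qquad \tilde b_i=(b_i-e_i)/v(\phi_i)^{1/2}.$$
Then $|\tilde b|\le C$ and, uniformly over groups, $a\cdot\tilde b=w_G^2v(x_G)^{1/2}\lambda_G\bar b+o(1)$. By Lagrange's formula, the polynomial of degree at most $r$ that takes the values $M^r\tilde b_i$ at the points $z_i$ is
$$w_G^{-1}\big\{(a\cdot\tilde b)(z-z_G)^r/r!+q_G(z-z_G)\big\},$$
where $q_G$ has degree less than $r$ and coefficients bounded by $C\beta$.

Replace $(z-z_G)^r/r!$ by $\chi(z-z_G)$, and $q_G$ by $q_G\chi_0$. The resulting function $h_G$ takes the same values on the group and vanishes at all other design points. Since $w_G^2v(x_G)\lambda_G^2+\sigma^2\lambda_G^2=\lambda_G$, for large $n$ we have
$$\big(\|h_G\|_{\mathcal H}^2+|e|^2/\sigma^2\big)^{1/2}\le c_\Lambda\lambda_G^{1/2}|\bar b|+C\beta/w_G .$$
Taking instead $h_G=0$ and $e=b$ on the group gives the bound $C/\sigma$. Use the better choice for each group.

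The $h_G$ have disjoint supports. So (4.5) and the triangle inequality give
$$I^{1/2}\le c_\Lambda S^{1/2}+C\Big\{\sum_G(\sigma+w_G/\beta)^{-2}\Big\}^{1/2}+\|b^{\rm bad}\|_*. \tag{4.10}$$
Here $S$ is computed from all groups, with $\psi=f_0'$ and no threshold. The vector $b^{\rm bad}$ equals $b$ at bad points and is zero elsewhere.

Multiply (4.10) by $\alpha N^{-1/2}$, and call the last two terms $E_1$ and $E_2$. By (4.3) and (4.7), $\limsup E\min(1,E_1^2)\le C\beta$. Given the phases, the mean of $\|b^{\rm bad}\|_*^2$ is at most $C\sum_{i\text{ bad}}\|\mathbf 1_i\|_*^2$. Hence Jensen's inequality and (4.8) give $\limsup E\min(1,E_2^2)\le C(\kappa+\beta)$.

The integrand in (4.9) is a fixed, bounded, decreasing Lipschitz function of $(\alpha^2I/N)^{1/2}$. Apply Lemma 2, then let $\kappa,\beta\to0$, then $\Lambda\to\infty$, and then $A\to\infty$. The resulting lower bound is the constant $\alpha^2E(1/S_\infty)/(NV_n)$, evaluated at $\kappa=0$.

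Finally, take $v$ to be a smooth uniform approximation to $(1-\delta)L_0^2(|f_0'|+\delta)^p/\int(|f_0'|+\delta)^p$, and let $\delta\to0$. Then $\Gamma\to\|f_0'\|_p^{3p/2}/L_0$, and (4.4) completes the proof. ∎

We next state the matching result for $\hat\omega_\delta$, whose construction does not involve $\omega_0$ or $f_0$.

**Theorem 2.** *In each of cases (I)–(III), $\sup_{\Omega\times\mathcal F}T^2E(\hat\omega_\delta-\omega)^2=O(V_n)$ for fixed $\delta$, and*
$$\limsup_{\delta\to0}\ \limsup_{\eta\to0}\ \limsup_{n\to\infty}\ \sup_{\mathcal N(\eta)}\frac{T^2E(\hat\omega_\delta-\omega)^2}{V_n}\le1 .$$

**Corollary.** *For every sequence $\sigma_n\in[0,1]$ and every $0<\eta\le\infty$, we have $R_n(\eta)\asymp\bar V_n(\sigma_n)$. For positive $\sigma_n$, the ratio of $R_n(\eta)$ to $12\sigma^2/(n\|f_0'\|_2^2)$ tends to one, as $n\to\infty$ and then $\eta\to0$, if and only if $\sigma n^r\to\infty$.*

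To deduce the corollary, pass to a subsequence along which $\sigma_n$ lies either in one of the three cases or on a boundary between two of them. In the former event the theorems apply, since $V_n\asymp\bar V_n$.

On a boundary, note that the minimax risk increases with $\sigma$, because noise can be added to the data. Also $\bar V_n(A\sigma)\le CA^2\bar V_n(\sigma)$ for $A\ge1$. Compare $\sigma_n$ with $A_n\sigma_n$ and $\sigma_n/A_n$, where $A_n\to\infty$ sufficiently slowly. The theorems show that both $R_n(\eta)/\bar V_n$ and its reciprocal are $O(A_n^2)$. Since $A_n$ may diverge arbitrarily slowly, both are bounded.

The second assertion of the corollary follows from the two theorems and the fact that $n\bar V_n/\sigma^2\to\infty$ when $\sigma n^r\to0$.

We have not determined the constants on the two boundaries. Nor do the results cover unknown $\sigma$ or $r$, or the renewal and jittered designs of Hall, Reimann and Rice.

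*Proof of Theorem 2.* In every case $V_n^{1/2}\gg n^{-r-2}$, and $\Omega$ is bounded. We may therefore ignore events whose probability is $O(n^{-A})$ for all $A$. In particular, we may treat the subsamples as independent Poisson samples. Constants may now depend on $\delta$, but are uniform over $\Omega\times\mathcal F$.

*Step 1: the pilot.* Apply Bernstein's inequality on a grid of mesh $n^{-3}$, and use $|F_n'|\le C\sum|Y_i|$ between grid points. This shows that, outside a negligible event, $|F_n(\nu)-EF_n(\nu)|\le n^{-2/5}$ for all $|\nu|\le n$. Condition on a pilot sample with this property. We have
$$EF_n(\nu)=\sum_kc_k(f)\int_0^1\exp\{2\pi{\rm i}T(k\omega-\nu)u\}\,du,\qquad \sum_k|c_k(f)|\le C.$$
On $\Omega$ the terms with $k\ne1$ total $O(n^{-1})$. The term with $k=1$ has modulus $|c_1(f)|\,|\sin x/x|$, where $x=\pi T(\omega-\nu)$. Hence $T|\tilde\omega-\omega|\le Cn^{-1/5}$. The same formula then gives $|F_n(k\tilde\omega)-c_k(f)|\le Ck_nn^{-1/5}$ for $|k|\le k_n$.

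Let $f_*$ be the Fourier series of $f$ truncated at $k_n$. The first $r$ derivatives of $\tilde f-f_*$ are uniformly $O(k_n^{r+2}n^{-1/5})=O(n^{-1/10})$. Also $\|f'-f_*'\|_\infty\le Ck_n^{-1/2}$. Put $c_r=1/(20r+40)$ and $q=(f-\tilde f)^{(r)}$. For large $n$,
$$\|\psi-f'\|_\infty\le Cn^{-c_r},\qquad \|q\|_2^2=\|f^{(r)}\|_2^2-\|f_*^{(r)}\|_2^2+o(1)\le\tilde L^2. \tag{4.11}$$

The class $\mathcal F$ is compact in $C^1$. To prove bounds that are uniform in the parameters and in the pilot sample, we may therefore pass to subsequences along which $\tilde L$ converges and $\psi$ converges uniformly to a nonzero limit. In limiting formulae we use the same symbols for these limits.

For parameters in $\mathcal N(\eta)$, the limits satisfy
$$\|\psi-f_0'\|_\infty=o(1),\qquad \tilde L^2\le L_0^2+\delta+o(1)\qquad\text{as }\eta\to0. \tag{4.12}$$
The second statement holds because any fixed number of Fourier coefficients of $f$ approach those of $f_0$.

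*Step 2: one correction.* Condition also on the earlier subsamples, and put $t=T(\omega-\omega')$. Then $|t|\le2n^{-1/6}$. The projection after (2.8) cannot increase the error, since its interval contains $\omega$. By (4.11) and the Hölder continuity of $f'$, each observation in bin $G$ satisfies
$$Y_i-\tilde f(\phi_i)=t\,u_i\psi(x_G)+(f-\tilde f)(\phi_i)+\sigma\epsilon_i+O(|t|n^{-c_r}).$$
When $S>0$, the correction in (2.8), multiplied by $T$, is therefore $t+\mathcal E+O\{|t|n^{-c_r}(\log n)^{3/2}\}$, where
$$\mathcal E=S^{-1}\sum\lambda_G\,b_G\cdot\{(f-\tilde f)(\phi)+\sigma\epsilon\}.$$
The event $S=0$ has exponentially small probability, and on it we set $\mathcal E=0$.

The conditional root mean square of the new value of $t$ is thus at most $(E\mathcal E^2)^{1/2}+n^{-c_r/2}|t|$. Note that $Jc_r/2=r+2$. Once we know that $E\mathcal E^2=O(V_n)$ at every step, Minkowski's inequality shows that only the last step's $\mathcal E$ contributes to first order.

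It suffices to calculate $E\mathcal E^2$ for $m\sim n$. Multiplying the sample size by a constant leaves the case unchanged. It multiplies $V_n$, asymptotically, by a fixed power of that constant.

Replacing $u_i$ by $1-u_i$ throughout one bin preserves the joint law of the phases and marks. It reverses the sign of $b_G$ and leaves $S$ and all weights unchanged. So the cross terms between bins have mean zero, and
$$E\mathcal E^2=E\Big(S^{-2}\sum\lambda_G^2\big[\sigma^2|b_G|^2+\{b_G\cdot(f-\tilde f)(\phi)\}^2\big]\Big). \tag{4.13}$$

*Step 3: case (I).* Let $n_G$ be the number of points in $G$. Taylor's formula gives $|Q_G(f-\tilde f)(\phi)|^2\le n_GM^{1-2r}\int_Gq^2$, and $|b_G|^2\le Cn_G$. Hence
$$E\sum\{b_G\cdot(f-\tilde f)(\phi)\}^2=O(n^{1-2r}).$$
The law of large numbers gives
$$S/n\to\frac{\|\psi\|_2^2\,E(n_G-r)_+}{12\kappa}\ge\frac{(1-r\delta)\|\psi\|_2^2}{12}$$
in probability, where in the limit $n_G$ is Poisson with mean $\kappa=1/\delta$. By Chernoff's inequality, $S\ge cn$ except with exponentially small probability. Also $S\ge(\log n)^{-2}$ whenever $S>0$. Therefore
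$$E\mathcal E^2\le\{1+o(1)\}\frac{12\sigma^2}{(1-r\delta)\,n\|\psi\|_2^2}+O(n^{-2r-1}).$$
The last term is $o(V_n)$ because $\sigma n^r\to\infty$. In view of (4.12), this proves the theorem in case (I).

*Step 4: cases (II) and (III).* Suppose a bin starts at $x$ and is a group with values $(y,U)$. Define
$$\Phi_n(x,y,U)=\frac{\psi(x)^2U^2}{\{s^2+y^2v(x)\}^2}\;E(j/N+\tilde S')^{-2}.$$
Here $j$ is as in the proof of Lemma 2, and $\tilde S'$ is the contribution of the other bins to $\tilde S$. Put $\Phi_n=0$ if the group is dropped.

By (2.4) and Jensen's inequality,
$$\{a\cdot(f-\tilde f)(\phi)\}^2\le w_G^2\int_0^1q(x+z/M)^2B(z)\,dz,$$
where $B$ is the B-spline of the group, rescaled to the unit bin. The origin of the bins is Uniform, and the law of the rescaled contents of a bin does not depend on $x$. Substituting in (4.13) and changing variable from $x$ to $x+z/M$ gives
$$\frac N{\alpha^2}E\mathcal E^2\le\int_0^1\{\Psi_{0n}(x)+q(x)^2\Psi_{1n}(x)\}\,dx, \tag{4.14}$$
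where
$$\Psi_{0n}(x)=\int s^2\Phi_n(x,y,U)\,d\mu_n,\qquad \Psi_{1n}(x)=\int y^2\sup_{|x'-x|\le1/M}\Phi_n(x',y,U)\,d\mu_n .$$

A retained group has $j/N\ge n^{-A}$ for some fixed $A$. By Lemma 2, the variables $(j/N+\tilde S')^{-2}$ are therefore uniformly integrable. In case (II) we have $j\le C/(1+y^2)$. In case (III) we have $jE(j+\tilde S')^{-2}\le\min(Cj,1/j)$. Thus in both cases
$$(s^2+y^2)\Phi_n\le C/(1+y^2).$$

Lemma 2 holds along every sequence of origins. Hence $\Phi_n$ converges uniformly in $x$, and locally uniformly in $y>0$ and $U$. In the limit its last factor is $S_\infty^{-2}$ in case (II), and $E(j+S_\infty)^{-2}$ in case (III). By (4.3), $\Psi_{0n}$ and $\Psi_{1n}$ converge uniformly to limits $\Psi_0$ and $\Psi_1$. We evaluate these using
$$\int_0^\infty\frac{dy}{(1+y^2v)^2}=\frac\pi{4v^{1/2}},\qquad\int_0^\infty\frac{y^2\,dy}{(1+y^2v)^2}=\frac\pi{4v^{3/2}}.$$

In case (II),
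$$\Psi_0=\frac{\psi^2v^{-1/2}}{2\Gamma S_\infty},\qquad\Psi_1=\frac{\psi^2v^{-3/2}}{2\Gamma S_\infty}.$$
In case (III), $\Psi_0=0$. Rescaling $y$ by $|\psi U|v^{-1/2}$ gives
$$\Psi_1=\tfrac\pi4e^{-\kappa}E|U_*|\,E(S_\infty^{-3/2})\,|\psi|v^{-3/2}=E(1/S_\infty)\,\frac{|\psi|v^{-3/2}}\Gamma .$$
For the last equality, a variable $S_\infty$ with Laplace transform $\exp(-c\sqrt\tau)$ has $ES_\infty^{-1}=2/c^2$ and $ES_\infty^{-3/2}=8/(\sqrt\pi c^3)$.

Put $A_\delta=\int(|\psi|+\delta)^p$ and $B_\delta=\int|\psi|^{3p/2}(|\psi|+\delta)^{-p/2}$, so that $B_\delta\le A_\delta$. The choice of $v$ at (2.5) gives
$$|\psi|^{3p/2}v^{-3/2}\le A_\delta^{3/2}/\tilde L^3,\qquad\Gamma=A_\delta^{1/2}B_\delta/\tilde L .$$
The first bound is constant over the cycle, so it does not matter where the roughness $q$ is concentrated. Combining (4.11) and (4.14), we obtain in both cases
$$\limsup\frac N{\alpha^2}E\mathcal E^2\le\frac{A_\delta}{B_\delta}\,E(1/S_\infty).$$
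The right-hand side is bounded over $\mathcal F$, which proves the first assertion of the theorem.

For the second, use (4.12), and let $\eta\to0$ and then $\delta=\kappa\to0$. Both $A_\delta$ and $B_\delta$ tend to $\int|f_0'|^p$, and $\liminf\Gamma\ge\|f_0'\|_p^{3p/2}/L_0$. The result follows from (4.4). ∎
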